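# Low-Rank Estimation from Long-Horizon Rewards: The Exact Price of a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a reward depends linearly on the last $h$ contexts in $\mathbb R^d$, its parameters form a $d\times h$ matrix, often of low rank $r$. Qin et al. (2023) observed that low-rank recovery performs poorly when all $m$ measurements come from one trajectory. We determine how poorly. For Gaussian contexts, $r(h+d)\ll m<hd$ and mild growth conditions, the smallest gain of the block Toeplitz design on rank-$r$ matrices is
$$\exp\Big(-(1+o(1))\,\frac\pi2\, r\Big(\frac{hd}{m}-1\Big)\Big).$$
The minimax noise amplification has the same exponent with the opposite sign. The sample size needed at noise level $\sigma$ therefore has the sharp threshold $hd/(1+\frac{2}{\pi r}\log\frac1\sigma)$. When $m=o(hd)$, no adaptive choice of bounded contexts improves the exponent.

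## 1 Introduction

Qin, Li, Pasqualetti, Fazel and Oymak [1] study bandits whose mean reward at round $t$ is $\sum_{i<h}w_i\langle \xi_{t-i},\theta\rangle$, where $\xi_t$ is the selected context. The unknown is the rank-one matrix $\theta w^\top$. If $r$ preferences act on different time scales, it has rank $r$ instead. A parameter count suggests that about $r(h+d)$ rewards should determine it.

The experiments in [1] show that low-rank methods fall short of this prediction. Lemma 1 there adds that a reshaped scalar circulant matrix violates the restricted isometry property (RIP) on rank-one matrices. However, RIP is only a sufficient condition for recovery. A better estimator, or a better choice of actions, might still succeed. This leads to a quantitative question.

> **Q:** Between $r(h+d)$ and $hd$ samples, how nearly invisible can a rank-$r$ matrix be along one trajectory? How many samples does low rank actually save?

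We answer both parts with exact leading constants.

### 1.1 Related Work

**Independent measurements.** With independent Gaussian measurement matrices, $O(r(h+d))$ samples give RIP and stable recovery [2]. The upper isometry bound can often be relaxed (see, e.g., [3]), so we study the lower one.

**Blind deconvolution.** The case $r=1$ is a blind deconvolution problem. The guarantee of Ahmed, Recht and Romberg [4] depends on the spectral coherence of $w$, and needs about $hd$ samples in the worst case. The recent work [5] also operates under coherence conditions. Li, Lee and Bresler [6] obtain stability from $O(h+d)$ samples when both factors lie in random subspaces, which excludes consecutive lags. Krahmer and Stöger [7] exhibit polynomial noise amplification for nuclear norm minimization. The amplification found here is superpolynomial and affects every estimator. We know of no earlier determination of its exponent, for any rank.

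**Spectral concentration.** We use Dolph's window [8] and the sharp Remez inequality of Tikhonov and Yuditskii [9]. Moitra [10] and Barnett [11] used concentrated windows to prove that Fourier submatrices are exponentially ill-conditioned, and the constant $\pi/2$ also appears in [11]. Our rank-one example adapts their idea and the Fourier test vectors of [1].

**Random block Toeplitz matrices.** Without a rank constraint, their extreme singular values are controlled by Loubaton [12] and by the general theory of Bandeira, Boedihardjo and van Handel [13]. We use [13] as an input.

### 1.2 Contributions

1. We find the exact exponent of the smallest rank-restricted singular value, both when $m=o(hd)$ and when $m$ is proportional to $hd$ (Theorem 1).

2. We show that this exponent governs minimax estimation, and derive a sharp sample size threshold (Theorem 2 and Corollary 1). For $m=o(hd)$, the impossibility result covers every bandit policy.

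3. We introduce two reductions for nearly invisible matrices. One localizes their spectrum, which makes a net argument affordable even for $h\gg d$. The other removes almost $m/d$ lags without widening the spectrum.

## 2 Problem Setting

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. Limits are taken as $m\to\infty$, with $h,d,r,\sigma$ depending on $m$. "With high probability" (w.h.p.) means with probability tending to one.

### 2.1 Single-Trajectory Measurements

Unless stated otherwise, the contexts $\xi_{2-h},\dots,\xi_m$ are independent $N(0,I_d)$ vectors. For $\Phi=[\phi_0,\dots,\phi_{h-1}]\in\mathbb R^{d\times h}$, put
$$(\mathcal A\Phi)_t=\sum_{i=0}^{h-1}\langle\xi_{t-i},\phi_i\rangle,\qquad t=1,\dots,m.$$
This is the block Toeplitz design of [1] after its first $h-1$ rounds. The learner sees the contexts and the rewards $y=\mathcal A\Phi^\star+\sigma\varepsilon$, where $\sigma>0$ and $\varepsilon\sim N(0,I_m)$ is independent noise. Define
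$$\kappa_r=\min_{\operatorname{rank}\Phi\le r,\ \|\Phi\|=1}\frac{\|\mathcal A\Phi\|}{\sqrt m},\qquad \Lambda=\frac\pi2\,r\Big(\frac{hd}{m}-1\Big).$$

**Assumption 1.** (a) $r(h+d)=o(m)$. (b) $m/(hd)\to\gamma\in[0,1)$. (c) $\log m=o(rhd/m)$. (d) If $\gamma>0$, then $\log^3m=o(d)$.

Condition (c) says that $e^{\Lambda}$ dominates every power of $m$.

### 2.2 Discussion of Challenges

**Nearly invisible instances.** The difficulty is already present for the sparse, nonnegative weights of [1].

**Lemma 1.** Let $1\le s\le h$ and $2\le d\le m$. There is an $s$-sparse $w\ge0$ with $\|w\|_1=1$ and the following property. For every context sequence with $\|\xi_t\|_\infty\le1$, some unit vector $\theta$ satisfies
$$\|\mathcal A(\theta w^\top)\|\le 3d\sqrt{m+s}\,\exp\Big(-\frac\pi2\,\frac{(s-1)(d-1)}{m+s-1}\Big).$$

Thus the roughly $sd$ rows used for the restricted eigenvalue condition in [1] are necessary up to logarithms, even on rank-one matrices.

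**Where the exponent comes from.** The following picture is only motivation. With $rd$ free coefficients, one can cancel the output on a band containing a fraction $rd/m$ of all frequencies. A filter needs about $m/d$ lags to do so. The remaining $h-m/d$ lags can be spent on a window that suppresses all other frequencies by the factor $\exp(-\frac\pi2(h-\frac md)\frac{rd}m)=e^{-\Lambda}$.

**Why the converse is harder.** We must show that no matrix does better, whether or not it factors in this way. A direct net has dimension about $r(h+d)$, which is too large when $h\gg d$. Also, the Remez inequality alone sees all $h$ lags and misses the loss of $m/d$ of them.

### 2.3 Technical Result

**Theorem 1.** Under Assumption 1, $\Lambda^{-1}\log(1/\kappa_r)\to1$ in probability.

**Remark 1.** Take $h=d$. Then $\kappa_r=\exp(-(\frac\pi2+o(1))\sqrt d)$ when $r=1$ and $m\sim d^{3/2}$, and also when $r\sim\sqrt d$ and $m\sim d^2/2$. In both cases $m$ exceeds the number of parameters by a factor of order $\sqrt d$. △

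## 3 Estimator and Main Results

We consider rank-constrained least squares,
$$\Phi^{\rm LS}\in\arg\min_{\operatorname{rank}\Phi\le r}\|y-\mathcal A\Phi\|.$$
A minimizer exists whenever $\kappa_r>0$. We make no claim about the cost of computing it.

### 3.1 Data-Poor Regime

**Theorem 2.** Suppose Assumption 1 holds, and fix $\zeta\in(0,1)$.

(a) For every deterministic sequence $\Phi^\star$ of rank at most $r$, w.h.p. $\|\Phi^{\rm LS}-\Phi^\star\|\le\sigma e^{(1+\zeta)\Lambda}$.

(b) There is a constant $\beta>0$ such that every estimator $\tilde\Phi$ satisfies
$$\sup_{\operatorname{rank}\Phi^\star\le r,\ \|\Phi^\star\|\le1}\Pr\Big[\|\tilde\Phi-\Phi^\star\|\ge\beta\min\{1,\sigma e^{(1-\zeta)\Lambda}\}\Big]\to1.$$

(c) If $\gamma=0$, then (b) also holds when the contexts are chosen by any adaptive, randomized policy subject to $\|\xi_t\|_\infty\le1$.

**Corollary 1.** Suppose Assumption 1 holds and $\sigma\le1$. Let
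$$m^\star=\frac{hd}{1+\frac{2}{\pi r}\log\frac1\sigma}.$$
Fix $\zeta\in(0,1)$. If $m\ge(1+\zeta)m^\star$, then $\Phi^{\rm LS}$ is uniformly consistent over matrices of rank at most $r$ in the unit ball. If $m\le(1-\zeta)m^\star$, no estimator is.

**Remark 2.** To save a factor $k$ over the unstructured sample size $hd$, the noise level must be about $e^{-\pi r(k-1)/2}$. The hard instances share a fixed row space, so revealing that space to the learner does not help. △

**Remark 3.** Separating all pairs of rank-$r$ matrices costs $1/\kappa_{2r}=e^{(2+o(1))\Lambda}$. By Theorem 2(a), a matrix fixed before the contexts are drawn pays only half this exponent. △

**Remark 4.** For $\gamma=0$, Theorems 1 and 2 hold for independent isotropic log-concave contexts, such as uniform vectors on a cube. The one change needed is given at the end of Appendix C. △

### 3.2 Data-Rich Regime

The other side follows from known random matrix theory [12, 13].

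**Proposition 1.** If $m/(hd)\to\gamma>1$ and $\log^3m=o(d)$, then w.h.p. $\kappa_r\ge1-\gamma^{-1/2}-o(1)$ for all $r$.

**Remark 5.** Let $\log m\ll r\ll\min\{h,d\}$ and $\log^3m\ll d$. Then $\kappa_r$ is bounded away from zero at $m=1.01hd$, and is superpolynomially small at $m=0.99hd$. For these ranks, stable recovery saves no constant fraction of the $hd$ samples. △

## 4 Concluding Remarks

Along one trajectory, low rank reduces the sample size only in exchange for exponentially small noise, at the rate $\frac\pi2r(hd/m-1)$. Our results concern estimation, and we have not derived regret bounds from them. The ranges $m=O(r(h+d))$ and $\Lambda=O(\log m)$ are not covered. We also do not know whether designed contexts can improve the exponent when $\gamma>0$.

# Appendix

Part I collects general tools. Part II proves the two halves of Theorem 1 in stronger forms and deduces the remaining results.

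## Preliminary

A *filter of length* $\ell$ is a real matrix $\Psi=[\psi_0,\dots,\psi_{\ell-1}]$, viewed as a sequence and extended by zero. Its transform is $\hat\Psi(\omega)=\sum_k\psi_ke^{\mathrm ik\omega}$. Integrals and measures on the circle $[-\pi,\pi]$ use the uniform probability measure, so $B_b=[-\pi b,\pi b]$ has measure $b$.

Let $\Gamma_\ell$ be the grid of multiples of $2\pi/\ell$ on the circle. By Parseval, $\|\Psi\|^2$ is the average of $\|\hat\Psi\|^2$ over the circle, and also over $\Gamma_\ell$. Hence
$$\|\Psi\|\le\max_{\Gamma_\ell}\|\hat\Psi\|\le\max_\omega\|\hat\Psi(\omega)\|\le\sqrt\ell\,\|\Psi\|.\tag{A1}$$

For a symmetric set $B$, let $V_\ell(B)\subset\mathbb R^\ell$ consist of the filters whose transforms vanish on $\Gamma_\ell\setminus B$. Its dimension is $\#(\Gamma_\ell\cap B)$, which is within $1$ of $\ell b$ when $B=B_b$ and $b<1$. We write $\mathbb R^d\otimes V$ for the matrices whose $d$ rows lie in $V$.

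Extend $\xi$ by zero and write $(\xi*\Psi)_t=\sum_i\langle\xi_{t-i},\psi_i\rangle$. For a scalar filter $f$, we have $\xi*(f*\Psi)=f*(\xi*\Psi)$, and the column space of $f*\Psi$ lies in that of $\Psi$.

# Part I: General Results on Filters and Toeplitz Matrices

## A Spectral Concentration

Let $\mu(\Psi,\tau)$ be the measure of $\{\omega:\|\hat\Psi(\omega)\|>\tau\}$.

**Lemma A.1** ([8, 9]). Let $0<b<1$.

(a) For each $n\ge0$ there is a scalar filter $g=g_{n,b}\ge0$ of length $n+1$, with $\|g\|_1=1$ and $|\hat g|\le2e^{-\pi nb/2}$ outside $B_b$. If $b\le2/3$, then $|\hat g(\omega)|\ge e^{-n|\omega|}$ on $B_b$.

(b) If $\Psi$ has length $\ell$ and $\mu(\Psi,\tau)\le b$, then $\|\Psi\|\le\tau\exp(\ell\tan(\pi b/2))$.

*Proof.* Let $\mathfrak T_n$ be the Chebyshev polynomial, put $x_0=\sec(\pi b/2)$, and set
$$\hat g(\omega)=e^{\mathrm in\omega/2}\,\mathfrak T_n(x_0\cos(\omega/2))/\mathfrak T_n(x_0).$$
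Taylor's formula gives $\mathfrak T_n(x_0x)=\sum_k(x_0-1)^kx^k\mathfrak T_n^{(k)}(x)/k!$. Nonnegative combinations of Chebyshev polynomials are closed under products and differentiation. By parity, $\mathfrak T_n(x_0x)$ is therefore a nonnegative combination of the $\mathfrak T_j(x)$ with $j\le n$ and $j\equiv n \pmod 2$. So $g\ge0$ has length $n+1$, and $\|g\|_1=\hat g(0)=1$.

On $B_b$, put $a(\omega)=\operatorname{arccosh}(x_0\cos(\omega/2))$. Then $a(0)=\int_0^{\pi b/2}\sec t\,dt$ lies between $\pi b/2$ and $\tan(\pi b/2)$. Outside $B_b$ we have $|\hat g|\le1/\cosh(na(0))$, which gives the upper bound.

Inside $B_b$ we have $|\hat g(\omega)|\ge e^{-n(a(0)-a(\omega))}$. Since $\sinh a(\omega)=x_0(\sin^2(\pi b/2)-\sin^2(\omega/2))^{1/2}$,
$$a(0)-a(\omega)\le\sinh a(0)-\sinh a(\omega)\le x_0|\omega|/2.$$
As $x_0\le2$ for $b\le2/3$, this proves (a).

Theorem 1.2 of [9] concerns a complex polynomial of degree $n$ that is bounded by $1$ on the unit circle outside a set of normalized measure $b$. It states that the polynomial is bounded by $\mathfrak T_n(x_0)$ on the whole circle. Apply it to the inner products of $\hat\Psi/\tau$ with complex unit vectors, and use (A1), to get (b). □

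Let $\Sigma_n(\Psi)$ be the symmetric $n\times n$ matrix of the quadratic form
$$v\mapsto\|v*\Psi\|^2=\int|\hat v|^2\|\hat\Psi\|^2.$$
If $I$ is an interval of $n$ integers, the map $T_\Psi z=(z*\Psi)|_I$ satisfies $T_\Psi T_\Psi^\top=\Sigma_n(\Psi)$. Let $N_n(\Psi,\tau)$ count the eigenvalues of $\Sigma_n(\Psi)$ that exceed $\tau^2$. The next lemma is a trace argument in the style of Landau.

**Lemma A.2.** If $\Psi$ has length $\ell$ and $K>1$, then
$$\mu(\Psi,K\tau)\le\frac{N_n(\Psi,\tau)}n+K^{-2},\qquad N_n(\Psi,K\tau)\le\frac{(n+\ell-1)\,\mu(\Psi,\tau)}{1-K^{-2}}.$$

*Proof.* Let $(v_j)$ be an orthonormal eigenbasis, so that $\sum_j|\hat v_j|^2=n$. The integral of $|\hat v_j|^2$ over $\{\|\hat\Psi\|>K\tau\}$ is at most $1$. It is at most $K^{-2}$ if the eigenvalue is at most $\tau^2$. Summing gives the first bound.

By the Fejér–Riesz theorem, some scalar filter $a$ of length $\ell$ has $|\hat a|=\|\hat\Psi\|$. For the eigenvalues above $K^2\tau^2$, the filters $u_j=v_j*a/\|v_j*a\|$ are orthonormal and have length $n+\ell-1$. Each $|\hat u_j|^2$ has integral at least $1-K^{-2}$ over $\{\|\hat\Psi\|>\tau\}$. Integrating Bessel's inequality $\sum_j|\hat u_j|^2\le n+\ell-1$ over this set gives the second bound. □

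## B Rectangular Block Toeplitz Matrices

**Lemma B.1.** Let $X\in\mathbb R^{n\times pk}$ have rows $(z_t^\top,\dots,z_{t-p+1}^\top)$, $1\le t\le n$, with independent $z_t\sim N(0,I_k)$. If $\log^3(n+pk)=o(k)$, then w.h.p. all $\min\{n,pk\}$ singular values of $X$ are at least $|\sqrt n-\sqrt{pk}|-o(\sqrt{n+pk})$.

*Proof.* We use Theorem 2.1 of [13] in the following form. Let $H=H_0+\sum g_iH_i$ be self-adjoint of size $N$, with independent standard normal $g_i$. Let $H_{\rm free}$ replace the $g_i$ by free semicircular variables. Put $\varsigma^2=\|\sum_{i\ge1} H_i^2\|_{\rm op}$ and $v^2=\|\operatorname{Cov}(H)\|_{\rm op}$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within $C(\sqrt{v\varsigma}\log^{3/4}N+vt)$ of the spectrum of $H_{\rm free}$, where $C$ is universal.

Transpose if necessary so that $X=\sum g_iA_i$ is $n_1\times n_2$ with $n_1\ge n_2$. No variable repeats within a row or column, so $\sum A_i^\top A_i=n_1I$ and $\sum A_iA_i^\top=n_2I$. Each variable occupies at most $p$ entries.

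Write the semicircular variables as $l_i+l_i^*$, where $l_i^*l_j=\delta_{ij}$. Then $\sum A_i\otimes l_i$ is $\sqrt{n_1}$ times an isometry, and $\sum A_i\otimes l_i^*$ has norm $\sqrt{n_2}$. Hence $X_{\rm free}^*X_{\rm free}\succeq(\sqrt{n_1}-\sqrt{n_2})^2I$.

Take $a=\sqrt{n_1}$ and $H=\begin{pmatrix}aI&X\\X^\top&-aI\end{pmatrix}$. Its spectrum avoids $(-a,a)$. By a Schur complement, its negative spectrum consists of the numbers $-\sqrt{a^2+x}$ with $x$ in the spectrum of $X^\top X$. Both facts also hold in the free model.

Here $\varsigma=a$ and $v^2\le2p\le2a^2/k$. With $t=k^{1/4}$, the spectral error is $o(a)$. Comparing the negative spectra proves the lemma. □

Taking $(n,p,k)=(m,h,d)$ proves Proposition 1.

# Part II: Proofs of the Main Results

Put $\lambda=rhd/m$ and $c_\star=\frac\pi2(1-\gamma)$. Assumption 1 gives
$$\Lambda\sim c_\star\lambda,\qquad \log m=o(\lambda),\qquad r\le\lambda=o(\min\{h,d\}),\qquad r/\lambda\to\gamma.$$
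By Markov's inequality, the event $\mathcal E=\{\sum_t\|\xi_t\|\le m^2\}$ holds w.h.p. On $\mathcal E$, Young's inequality gives
$$\|\xi*\Psi\|\le m^2\|\Psi\|\quad\text{for every filter }\Psi.\tag{A2}$$
Below, $\eta>0$ is a small constant and $m$ is large. Implicit constants may depend on $\eta$ and $\gamma$.

## C No Matrix Is Hidden Better

**Theorem C.1.** Fix $c\in(c_\star,2]$, and let $U\subset\mathbb R^d$ be a deterministic subspace of dimension at most $r$. Under Assumption 1, w.h.p. $\|\mathcal A\Phi\|\ge e^{-c\lambda}\|\Phi\|$ for every $\Phi$ whose column space lies in $U+U'$ for some $U'$ of dimension at most $r$.

*Proof.* Enlarge $U$ to dimension $r$. Let $\mathcal O$ be the set of $d\times2r$ matrices with orthonormal columns whose first $r$ columns are a fixed basis of $U$. The column space of each admissible $\Phi$ lies in the range of some $\Theta\in\mathcal O$.

Put $\delta=e^{-c\lambda}$ and $\tau=e^{\eta\lambda}\delta$. Work on $\mathcal E$, and suppose an admissible $\Phi$ has $\|\Phi\|=1$ and $\|\mathcal A\Phi\|\le\delta$. We derive a contradiction outside events of probability $o(1)$ that do not depend on $\Phi$.

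**Step 1: localize the spectrum.** Let
$$n_0=\lceil\eta h\rceil,\qquad \ell=h+n_0,\qquad I=\{n_0+1,\dots,m\},\qquad n=\#I.$$
For a filter of length $\ell$, the outputs on $I$ involve only observed contexts. Put $b_0=3\lambda/n_0=o(1)$ and $g=g_{n_0,b_0}$.

By (A1), there is $\omega_0\in\Gamma_h$ with $\|\hat\Phi(\omega_0)\|\ge1$. Since $\sum g_k=1$, one of the filters $f_k=g_k\cos k\omega_0$ and $f_k=g_k\sin k\omega_0$ has $|\hat f(\omega_0)|\ge1/2$. This $f$ has $\|f\|_1\le1$. By Lemma A.1(a), $|\hat f|\le e^{-4\lambda}$ outside $B=(\omega_0+B_{b_0})\cup(-\omega_0+B_{b_0})$.

The filter $\Psi=f*\Phi$ has length $\ell$ and satisfies
$$\frac1{2\sqrt\ell}\le\|\Psi\|\le1,\qquad\|(\xi*\Psi)|_I\|\le\delta.\tag{A3}$$

Write $\Psi=\Theta W$ with $\Theta\in\mathcal O$. By Parseval on $\Gamma_\ell$, $W$ is within $e^{-4\lambda}$ of the unit ball of $\mathbb R^{2r}\otimes V_\ell(B)$. This space has dimension at most $4r(\ell b_0+1)=O(r\lambda)$.

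Take an $e^{-4\lambda}$-net of this ball for each of the $h$ values of $\omega_0$. Their union $\mathcal W$ is deterministic, and
$$\log\#\mathcal W=O(r\lambda^2)=o(rd\lambda).$$
Some $W'\in\mathcal W$ has $\|W-W'\|\le2e^{-4\lambda}$. By (A1)–(A3) and $c\le 2$,
$$\|(\xi*\Theta W')|_I\|\le2\delta,\qquad\max_\omega\|\hat W(\omega)-\hat W'(\omega)\|\le\delta.\tag{A4}$$

**Step 2: bound the bandwidth.** Let $k_0=\lceil(1+\eta)rd\rceil$, and fix $W'\in\mathcal W$ with $N_n(W',\tau)\ge k_0$. Rescaling $k_0$ leading eigenvectors gives $D\in\mathbb R^{k_0\times n}$ with $\|D\|_{\rm op}\le1$ and $D\Sigma_n(W')D^\top=\tau^2I_{k_0}$. Define
$$F(\Theta)=D\,(\xi*\Theta W')|_I=DT_{W'}(\Theta^\top\xi).$$
For fixed $\Theta\in\mathcal O$, this vector has law $N(0,\tau^2I_{k_0})$. Hence
$$\Pr[\|F(\Theta)\|\le3\delta]\le(3\delta/\tau)^{k_0}.\tag{A5}$$

Since $\|DT_{W'}\|_{\rm op}=\tau$, the map $F$ is $\tau m^2$-Lipschitz in operator norm on $\mathcal E$. Only $rd$ entries of $\Theta$ vary, so $\mathcal O$ contains a $\delta/(\tau m^2)$-net of size at most $(3m^2\tau/\delta)^{rd}$. The probability that $\mathcal E$ holds and some $\Theta$ satisfies the first bound in (A4) is therefore at most
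$$(3m^2e^{\eta\lambda})^{rd}(3e^{-\eta\lambda})^{k_0}=\exp\big(-(\eta^2+o(1))rd\lambda\big).$$

This survives a union bound over $\mathcal W$. So w.h.p. every $W'$ arising in Step 1 has $N_n(W',\tau)<k_0$. Lemma A.2 and (A4) then give
$$\mu(\Psi,2m\tau)\le\mu(W',m\tau)\le\frac{k_0}n+m^{-2}=(1+\eta+o(1))\frac{rd}m.\tag{A6}$$

**Step 3: shorten the filter.** We construct a filter $Q$ of length at most $(1-\gamma+3\eta+o(1))h$ such that
$$\|Q\|\ge m^{-O(1)},\qquad\mu(Q,4m^6\tau)\le(1+\eta+o(1))\frac{rd}m.\tag{A7}$$
For $\gamma=0$, take $Q=\Psi$. For $\gamma>0$, we split a convolution into its causal and anticausal parts, as in the Wiener–Hopf method. Put
$$p=\lfloor(1-2\eta)m/d\rfloor,\quad q=\lfloor\eta m/d\rfloor,\quad M=\lceil\sqrt{mh}\rceil,\quad J=\{n_0+1,\dots,m-2M\}.$$
Then $p<h$, $\ell/q=O(1)$, $\ell=o(M)$ and $M=o(m)$.

The matrix with rows $(\xi_{t+j}^\top)_{-p\le j<q}$, $t\in J$, has $(1-o(1))m$ rows and at most $(1-\eta)m$ columns. By Lemma B.1, w.h.p. it has a left inverse of operator norm at most $1$. Keep the $d$ rows of this inverse that correspond to $j=0$, and call the resulting columns $u_t\in\mathbb R^d$. The matrices $C_j=\sum_{t\in J}u_t\xi_{t+j}^\top$, $j\in\mathbb Z$, satisfy $\|C_j\|_{\rm op}\le m^2$ and
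$$C_0=I_d,\qquad C_j=0\quad(-p\le j<q,\ j\ne0).$$
For $0\le k\le2M$ we have $J+k\subset I$, so (A3) gives
$$\Big\|\sum_{i=0}^{\ell-1}C_{k-i}\psi_i\Big\|=\Big\|\sum_{t\in J}u_t(\xi*\Psi)_{t+k}\Big\|\le\delta.\tag{A8}$$

Let $C^+=(C_j)_{0\le j\le2M}$ and $Y=C^+*\Psi$. For $0\le k\le2M$, $Y_k$ is the first sum in (A8) without the terms $i>k$. If $k\ge\ell-p$, these terms have $-p<k-i<0$ and vanish. Thus
$$\|Y_k\|\le\delta\qquad(\ell-p\le k\le2M).\tag{A9}$$
Set $Q=[Y_0,\dots,Y_{\ell-p-1}]$, which has the required length.

To bound its norm, note that $\psi_k=Y_k-\sum_{i\le k-q}C_{k-i}\psi_i$ for $k<\ell$. Hence the numbers $a_j=\max_{k<jq}\|\psi_k\|$ satisfy $a_0=0$ and
$$a_j\le\|Q\|+\delta+m^3a_{j-1}.$$
After $\lceil\ell/q\rceil=O(1)$ iterations we get $\|\Psi\|\le m^{O(1)}(\|Q\|+\delta)$. Since $\delta$ is superpolynomially small, (A3) yields the first claim in (A7).

To bound its bandwidth, let $v$ be a scalar filter of length $M$. Then $v*Q$ is supported in $[0,2M]$. On that interval it differs from $v*Y=C^+*(v*\Psi)$ only through the coefficients in (A9). Young's inequality gives
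$$\|v*Q\|\le m^3\|v*\Psi\|+m\delta\|v\|.$$
By the min–max principle, $N_M(Q,4m^5\tau)\le N_M(\Psi,2m^2\tau)$. Both parts of Lemma A.2, with $K=m$, now give
$$\mu(Q,4m^6\tau)\le\frac{M+\ell}{M(1-m^{-2})}\,\mu(\Psi,2m\tau)+m^{-2}.$$
Together with (A6), this completes (A7).

**Step 4: apply the Remez inequality.** Since $rd/m\to0$, Lemma A.1(b) and (A7) imply
$$m^{-O(1)}\le4m^6e^{(\eta-c)\lambda}\exp\Big(\Big[\frac\pi2(1+\eta)(1-\gamma+3\eta)+o(1)\Big]\lambda\Big).$$
As $\log m=o(\lambda)$, this forces $c\le\eta+\frac\pi2(1+\eta)(1-\gamma+3\eta)+o(1)$. For small $\eta$, that contradicts $c>c_\star$. □

When $\gamma=0$, Gaussianity was needed only for (A5). For independent isotropic log-concave contexts, $F(\Theta)/\tau$ is isotropic and log-concave. Its density is then at most $2^{8k_0}k_0^{k_0/2}$ [14, Theorem 5.14]. This multiplies (A5) by $m^{O(k_0)}=e^{o(rd\lambda)}$, which is harmless. The next theorem is deterministic for $\gamma=0$, so Remark 4 follows.

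## D Many Matrices Are Hidden This Well

**Theorem D.1.** Suppose Assumption 1 holds, and fix $c\in(0,c_\star)$. There are a constant $\alpha>0$ and deterministic subspaces $S\subset\mathbb R^h$ of dimension at most $r$ with the following property. W.h.p., $\mathbb R^d\otimes S$ contains a subspace of dimension at least $\alpha rd$ on which $\|\mathcal A\Phi\|\le e^{-c\lambda}\|\Phi\|$. If $\gamma=0$ and $m$ is large, this holds for every context sequence in $\mathcal E$.

*Proof.* **Step 1: a common construction.** We will choose a length $\ell<h$, a bandwidth $b=o(1)$, and a space $V\subset\mathbb R^\ell$ of dimension at most $r$. Put
$$n=h-\ell,\quad g=g_{n,b},\quad\delta=2e^{-\pi nb/2},\quad S=g*V,\quad I=\{1-n,\dots,m\}.$$
For $\Psi$ of length $\ell$, let $\mathcal B\Psi=(\xi*\Psi)|_I$. For $z\in\mathbb R^I$, let $Tz=(g*z)|_{\{1,\dots,m\}}$. Then $\mathcal A(g*\Psi)=T\mathcal B\Psi$.

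Let $\Pi$ project onto the right singular vectors of $T$ with singular values above $m\delta$. On $\mathcal E$,
$$\Pi\mathcal B\Psi=0\quad\Longrightarrow\quad\|\mathcal A(g*\Psi)\|\le m^3\delta\|\Psi\|.\tag{A10}$$
If $u\le b$ and $\Psi$ has rows in $V_\ell(B_u)$, then $\|\hat\Psi(\omega)\|\ge\|\Psi\|$ for some $\omega\in B_u$. By (A1) and Lemma A.1(a),
$$\|g*\Psi\|\ge h^{-1/2}e^{-\pi nu}\|\Psi\|.\tag{A11}$$

**Step 2: the case $\gamma=0$.** Take $\ell=\lceil\eta h\rceil$, $b=(1-2\eta)rd/m$ and $u=(r+1)/\ell=o(b)$. Let $V$ be an $r$-dimensional subspace of $V_\ell(B_u)$. By Lemma A.2,
$$\operatorname{rank}\Pi=N_m(g,m\delta)\le\frac{(m+n)b}{1-m^{-2}}\le(1-\eta)rd.$$
So $\Pi\mathcal B$ has a kernel of dimension at least $\eta rd$ in $\mathbb R^d\otimes V$. For $\Psi$ in this kernel and $\Phi=g*\Psi$, (A10) and (A11) give
$$\|\mathcal A\Phi\|\le\exp\Big(-\Big[\frac\pi2(1-\eta)(1-2\eta)-o(1)\Big]\lambda\Big)\|\Phi\|.$$
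Convolution with $g$ is injective, so a small $\eta$ proves the claim.

**Step 3: a right inverse when $\gamma>0$.** Now $r\sim\gamma\lambda\gg\log m$. Take
$$p=\lceil(1+2\eta)m/d\rceil,\qquad q=\lceil\eta m/d\rceil,\qquad\ell=p+2q,$$
$$u=\eta r/\ell,\qquad b=(1-2\eta)r/\ell,\qquad b'=(1-\eta)r/\ell,\qquad V=V_\ell(B_{b'}).$$
For small $\eta$ we have $\ell<h$, $u\le b$ and $\dim V\le r$. Call the first $d_0=\lceil\eta d\rceil$ rows *free* and the others *correcting*. We show that the correcting rows can produce any vector in the range of $\Pi$.

Let $g_0=g_{q,(b'-b)/2}$. Since $\|g_0\|^2\ge1/(q+1)$, the probability density $|\hat g_0|^2/\|g_0\|^2$ has mass at most
$$4(q+1)e^{-\pi q(b'-b)/2}\le m^{-3}$$
outside $B_{(b'-b)/2}$. Here we used $q(b'-b)=\Theta(r)$. Convolve this density on the circle with the indicator of $B_{(b+b')/2}$. The result is the transform of a real sequence $f$ supported in $[-q,q]$, with
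$$0\le\hat f\le1,\qquad\hat f\ge1-m^{-3}\text{ on }B_b,\qquad\hat f\le m^{-3}\text{ outside }B_{b'}.$$

Let $z$ be a unit vector in the range of $\Pi$, extended by zero. Then $z=T^\top v$ with $\|v\|\le1/(m\delta)$, and $|\hat z|=|\hat v||\hat g|$. The integral of $|\hat z|^2$ outside $B_b$ is therefore at most $m^{-2}$. It follows that $\|f*z-z\|\le2/m$.

Consider the equations $\xi*\Psi_z=z$ on $[1-n-q,m+q]$, where $\Psi_z$ is supported on the correcting rows and on the lags $q,\dots,q+p-1$. They involve only $\xi_{2-h},\dots,\xi_m$. There are $(1+o(1))m$ equations and $(1+\eta-2\eta^2+o(1))m$ unknowns. By Lemma B.1, w.h.p. the system has a right inverse of norm at most $1$. This gives a solution that is linear in $z$ and has $\|\Psi_z\|\le1$.

The filter $f*\Psi_z$ has length $\ell$, and $\mathcal B(f*\Psi_z)=(f*z)|_I$. Let $Rz$ be its row-wise orthogonal projection onto $V$. Parseval gives $\|Rz\|\le1$ and $\|Rz-f*\Psi_z\|\le m^{-3}$. By (A2),
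$$\|\Pi\mathcal BRz-z\|\le3/m.$$
Hence $\Pi\mathcal BR$ is invertible on the range of $\Pi$, and its inverse has norm at most $2$.

**Step 4: cancel the free rows.** Let $\Psi_1$ be supported on the free rows, with rows in $V_\ell(B_u)$. Such filters form a space of dimension at least $\eta^2rd/2$. Put
$$\Psi=\Psi_1-R(\Pi\mathcal BR)^{-1}\Pi\mathcal B\Psi_1,\qquad\Phi=g*\Psi\in\mathbb R^d\otimes S.$$
Then $\Pi\mathcal B\Psi=0$ and $\|\Psi\|\le3m^2\|\Psi_1\|$. The free rows are unchanged, so $\Psi_1\mapsto\Phi$ is injective and $\|\Phi\|\ge\|g*\Psi_1\|$. By (A10) and (A11),
$$\|\mathcal A\Phi\|\le m^{O(1)}e^{-\pi n(b-2u)/2}\|\Phi\|,\qquad n(b-2u)=(1-4\eta)\Big(\frac1{1+4\eta}-\gamma+o(1)\Big)\lambda.$$
A small $\eta$ completes the proof. □

## E Remaining Proofs

**Proof of Theorem 1.** Combine Theorem C.1, for $U=\{0\}$, with Theorem D.1, letting $c$ approach $c_\star$ from each side. The factor $\sqrt m$ is $e^{o(\lambda)}$. □

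**Proof of Theorem 2.** For (a), optimality gives $\|\mathcal A(\Phi^{\rm LS}-\Phi^\star)\|\le2\sigma\|\varepsilon\|\le4\sigma\sqrt m$ w.h.p. Apply Theorem C.1 with $U$ the column space of $\Phi^\star$ and $c<(1+\zeta)c_\star$.

For (b), take $S$ and $\alpha$ from Theorem D.1 with $c>(1-\zeta)c_\star$. Put $\rho=\min\{1,\sigma e^{(1-\zeta)\Lambda}\}$. Draw $\Phi^\star$ from the centered Gaussian law on $\mathbb R^d\otimes S$ with covariance $\rho^2I/(2rd)$. It has rank at most $r$, and norm at most $1$ w.h.p.

Given the contexts and rewards, the posterior is Gaussian with precision form
$$\Phi\mapsto2rd\,\rho^{-2}\|\Phi\|^2+\sigma^{-2}\|\mathcal A\Phi\|^2.$$
For large $m$ we have $\sigma^{-1}e^{-c\lambda}\le\rho^{-1}$. On the event of Theorem D.1, the posterior covariance therefore has at least $k=\lceil\alpha rd\rceil$ eigenvalues of size at least $\rho^2/(3rd)$.

Project onto these eigenvectors. By Anderson's inequality, a ball has the largest Gaussian probability when centered at the mean. Thus
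$$\Pr\big[\|\tilde\Phi-\Phi^\star\|^2\le\alpha\rho^2/4\ \big|\ \text{data}\big]\le\Pr[\chi^2_k\le3k/4]\to0.$$
Averaging over the data and the prior proves (b) with $\beta=\sqrt\alpha/2$.

For (c), the factors that the policy contributes to the likelihood do not depend on $\Phi^\star$, so the posterior formula is unchanged. Bounded contexts satisfy $\mathcal E$ for large $m$. The deterministic part of Theorem D.1 then applies to every history. □

**Proof of Corollary 1.** By definition, $\log(1/\sigma)=\frac\pi2r(hd/m^\star-1)$. If $m\ge(1+\zeta)m^\star$, this is at least $(1+\zeta)\Lambda$, and Theorem 2(a) with $\zeta/2$ gives error at most $e^{-\zeta\Lambda/2}$. If $m\le(1-\zeta)m^\star$, it is at most $(1-\zeta)\Lambda$, and Theorem 2(b) gives error at least $\beta$. □

**Proof of Lemma 1.** Take $b=(d-1)/(m+s-1)$, $g=g_{s-1,b}$ and $\delta=2e^{-\pi(s-1)b/2}$. Let $w$ be $g$ padded with zeros. Lemma A.2 with $K=\sqrt{2d}$ shows that $T_g$, with outputs on $\{1,\dots,m\}$, has fewer than $d$ singular values above $\sqrt{2d}\,\delta$.

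Choose a unit $\theta$ such that $z=(\langle\xi_t,\theta\rangle)_{2-s\le t\le m}$ is orthogonal to the corresponding right singular vectors. Then
$$\|\mathcal A(\theta w^\top)\|=\|T_gz\|\le\sqrt{2d}\,\delta\sqrt{(m+s)d},$$
which gives the stated bound. □
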